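\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\w}{{\bf w}}
\newcommand{\g}{{\bf g}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bz}{{\bf z}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mE}{{\mathbb E}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calR}{{\cal R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\proj}{proj}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Hints for convex optimization in random linear systems -- the optimal trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
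\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

The partial $\ell_1$ and the hidden partial $\ell_1$ use a hint about the support of a sparse vector to recover it from fewer linear equations. Their performance is known exactly. We ask whether these are the right hints to give. We allow any message with $L$ possible values about the unknown $k$-sparse vector in $\mR^n$, including its signs and magnitudes, and any convex program for each value. For all $k$, $n$, and $L$ we show that the smallest sufficient number of Gaussian equations is $\Psi+O(\sqrt{\Psi})$, where $\Psi$ is explicit and the implied constant is absolute. This value is attained by a hint that reveals only \emph{zeros} of the unknown vector, followed by the standard $\ell_1$ on the remaining coordinates. The partial $\ell_1$, which reveals only nonzeros, is at the opposite extreme. In the linear regime it is the least efficient of all optimally weighted $\ell_1$ schemes whose hints sort the coordinates into classes and use the same number of bits.

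\vspace*{0.25in} \noindent {\bf Index Terms: Side information; partial $\ell_1$; convex regularizers; finite dimensions; sparse solutions}.

\section{Introduction}
\label{sec:intro}

Let $A$ be an $m\times n$ matrix with i.i.d.\ standard normal entries, let $\tilde{\x}\in\mR^n$ have at most $k$ nonzero entries ($1\leq k\leq n$), and let $\y=A\tilde{\x}$. The standard $\ell_1$ estimates $\tilde{\x}$ by solving
\begin{equation}
\min\ \|\x\|_1 \quad \mbox{subject to}\quad A\x=\y. \label{eq:l1}
\end{equation}
For a standard normal $g$ and $\beta\in[0,1]$ put
\begin{equation}
\psi(u)\triangleq\mE(|g|-u)_+^2,\qquad \psi(\infty)\triangleq 0,\qquad
\alpha_w(\beta)\triangleq\inf_{u\geq 0}\left(\beta(1+u^2)+(1-\beta)\psi(u)\right). \label{eq:alphaw}
\end{equation}
The phase transition of (\ref{eq:l1}) is at $m\approx n\alpha_w(k/n)$ \cite{Donoho,Sto09,ALMT}. This paper is about how far a limited amount of information on $\tilde{\x}$ can move that transition.

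\subsection{Partial and hidden partial $\ell_1$ -- definitions}

Suppose that a set $\kappa\subset[n]\triangleq\{1,\dots,n\}$ is supplied along with $\y$, and that one solves
\begin{equation}
\min\ \sum_{i\notin\kappa}|\x_i| \quad \mbox{subject to}\quad A\x=\y. \label{eq:partial}
\end{equation}
If $\kappa$ consists of $k_\eta$ elements of $\supp(\tilde{\x})$, this is the \emph{partial} $\ell_1$, proposed by Vaswani and Lu \cite{VasLu}. If $\kappa$ has $k$ elements, of which $k_\eta$ lie in $\supp(\tilde{\x})$, it is Stojnic's \emph{hidden partial} $\ell_1$ \cite{Sto13}. For both, Stojnic found the phase transitions and large deviations \cite{Sto13,StoLDP} and the error probabilities in finite dimensions \cite{StoFin}.

Other uses of a hint have been studied as well. Weighted $\ell_1$ norms are analyzed in \cite{KXAH,FMSY}, and their weights are optimized in \cite{OKH,Flinth}. Penalties built from an approximation of $\tilde{\x}$ are analyzed in \cite{Mota}. In all these works the kind of hint is given and the objective comes from a small parametric family. Optimization over general convex objectives, without hints, is taken up by Traonmilin, Gribonval, and Vaiter \cite{TV,TGV}. They prove that the $\ell_1$ norm is optimal for criteria based on restricted isometries. For the volume of descent cones they treat weighted $\ell_1$ norms with $k=1$ and $n=3$.

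\subsection{General hints -- definitions}

The results of \cite{StoFin} say what a hint $\kappa$ buys. Such a hint also has a cost, namely the number of bits needed to specify it. \emph{What is the best way to spend those bits?} We have not found this question in the literature.

For a convex $f:\mR^n\rightarrow\mR\cup\{+\infty\}$, let $p_{cor}(f,\tilde{\x},m)$ be the probability that $f(\tilde{\x})<\infty$ and $\tilde{\x}$ is the unique solution of
\begin{equation}
\min\ f(\x) \quad \mbox{subject to}\quad A\x=\y. \label{eq:f}
\end{equation}
Infinite values allow for convex constraints. A \emph{scheme with $L$ hints} is a list $f_1,\dots,f_L$ of such functions. Someone who knows $\tilde{\x}$ picks an index $l$, and the receiver solves (\ref{eq:f}) with $f=f_l$. As in \cite{StoFin}, neither the objectives nor the hint depend on $A$. Let $m^*(k,n,L)$ be the smallest $m$ for which some scheme satisfies
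\[
\max_{l\leq L}p_{cor}(f_l,\tilde{\x},m)\geq 1/2\qquad\mbox{for every $k$-sparse }\tilde{\x}\in\mR^n.
\]
Logarithms are natural, and $H(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)$. For $h\geq 0$ define
\begin{equation}
\Psi_k(h)\triangleq N\alpha_w(k/N),\qquad\mbox{where the real number $N\geq k$ solves}\quad NH(k/N)=h. \label{eq:Psi}
\end{equation}
This is the threshold of the standard $\ell_1$ in the dimension where $k$-element supports have entropy $h$. We will prove that, with an absolute implied constant,
\begin{equation}
m^*(k,n,L)=\Psi_k(h)+O\left(\sqrt{\Psi_k(h)}\right),\qquad h=\left(\log\binom{n}{k}-\log L\right)_+ . \label{eq:main}
\end{equation}
The value (\ref{eq:main}) is attained by what we call the \emph{superset} $\ell_1$. Its hint is a set $T\supset\supp(\tilde{\x})$, and its program is
\begin{equation}
\min\ \|\x\|_1 \quad \mbox{subject to}\quad A\x=\y,\quad \x_i=0\ \mbox{ for } i\notin T. \label{eq:superset}
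\end{equation}
Thus, up to the error in (\ref{eq:main}), nothing is gained by spending bits on nonzero locations, signs, or approximate values, or by using a more elaborate convex objective. Almost all the work lies in the lower bound.

The paper has two main parts. Section \ref{sec:general} proves (\ref{eq:main}). Section \ref{sec:compare} compares the partial and the hidden partial $\ell_1$ with the optimum.

\section{General hints -- finite dimensional analysis}
\label{sec:general}

We first recall the tools that we need. Let $\g$ be a standard normal vector in $\mR^n$. A closed convex cone $K$ with polar $K^\circ$ has statistical dimension
\begin{equation}
\delta(K)\triangleq\mE\Big(\sup_{\w\in K,\|\w\|_2\leq 1}\langle\g,\w\rangle\Big)^2=\mE\dist(\g,K^\circ)^2. \label{eq:sdim}
\end{equation}

\begin{theorem}[{\cite[Theorem 7.1]{ALMT}, slightly weakened}]
\label{thm:almt}
Let $K\subset\mR^n$ be a closed convex cone, let $\lambda=|m-\delta(K)|>0$, and let $\theta=4\exp(-\lambda^2/(8(\delta(K)+\lambda)))$. If $m>\delta(K)$, then $P(K\cap\ker A\neq\{0\})\leq\theta$. If $m<\delta(K)$, then $P(K\cap\ker A=\{0\})\leq\theta$.
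\end{theorem}

Write $\bar m=\max(m,\delta(K))$. Then $\lambda\geq|\sqrt{m}-\sqrt{\delta(K)}|\sqrt{\bar m}$ and $\delta(K)+\lambda\leq 2\bar m$, so
\begin{equation}
\theta\leq 4\exp\left(-\big(\sqrt{m}-\sqrt{\delta(K)}\big)^2/16\right). \label{eq:tail}
\end{equation}
When $f(\x)<\infty$, the set $D(f,\x)\triangleq\{\w: f(\x+s\w)\leq f(\x)\mbox{ for some }s>0\}$ is a convex cone. The program (\ref{eq:f}) recovers $\x$ exactly when $D(f,\x)\cap\ker A=\{0\}$. Hence, for $\xi\geq 0$,
\begin{equation}
p_{cor}(f,\x,m)>4e^{-\xi^2/16}\quad\Longrightarrow\quad \sqrt{\delta(K)}\leq\sqrt{m}+\xi\ \mbox{ for every finitely generated cone } K\subset D(f,\x). \label{eq:small}
\end{equation}
We also use the Gaussian Poincar\'e inequality: a $1$-Lipschitz function of $\g$ has variance at most $1$.

Section \ref{sec:curve} relates $\alpha_w$ to $H$. Section \ref{sec:cones} replaces an arbitrary convex function by a finite object, a tree of orderings, in which each well recovered test vector gives a ``light'' leaf. Section \ref{sec:count} shows that no tree has many light leaves. Section \ref{sec:superset} gives the matching scheme.

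\subsection{The threshold curve and the entropy}
\label{sec:curve}

Let $\phi$ be the standard normal density. For $u\geq 0$ set
\[
I_j(u)=\int_0^\infty t^je^{-ut-t^2/2}dt,\qquad \psi_j(u)=2\phi(u)I_j(u).
\]
Then $\psi_0=P(|g|>u)$, $\psi_1=\mE(|g|-u)_+$, and $\psi_2=\psi$. Also $\psi'=-2\psi_1$, $\psi_1'=-\psi_0$, and $I_j'=-I_{j+1}$. Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}
\psi_1+u\psi_0=2\phi,\qquad I_3+uI_2=2I_1,\qquad I_{j+1}^2\leq I_jI_{j+2}. \label{eq:ident}
\end{equation}
By the last inequality, each ratio $I_{j+1}/I_j$ is nonincreasing in $u$. From (\ref{eq:alphaw}), $\alpha_w$ is concave and continuous on $[0,1]$, with $\alpha_w(0)=0$, $\alpha_w(1)=1$, and $\alpha_w(\beta)\geq\beta$.

\subsubsection{Comparing $\alpha_w''$ with $H''$}

We show that
\begin{equation}
\Lambda(\beta)\triangleq\alpha_w''(\beta)/H''(\beta)\quad\mbox{is strictly decreasing on $(0,1)$, with values in $(0,2)$.} \label{eq:ratio}
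\end{equation}
The minimizer in (\ref{eq:alphaw}) solves $\beta u=(1-\beta)\psi_1(u)$. With $B=u+\psi_1=\mE\max(|g|,u)$ this reads $\beta=\psi_1/B$ and $1-\beta=u/B$. By (\ref{eq:ident}), $d\beta/du=-2\phi/B^2$. Next, $\alpha_w'(\beta)=1+u^2-\psi(u)$, whose derivative in $u$ is $2B$. Therefore
\[
\alpha_w''=-\frac{B^3}{\phi},\qquad H''=-\frac{B^2}{u\psi_1},\qquad \Lambda=2uBI_1.
\]
Put $r=I_3/I_1$. Using (\ref{eq:ident}) again,
\[
u\frac{d}{du}\log\Lambda=1+\frac{u(1-\psi_0)}{B}-\frac{uI_2}{I_1}=r-\frac{2\phi}{B},
\qquad\mbox{and}\qquad 2=r+\frac{uI_2}{I_1}\leq r+u\sqrt{r}.
\]
Suppose that $r\leq 2\phi/B$. Since $B\geq\mE|g|=2\phi(0)$, we get $r\leq 1$. Since $B\geq u$, we get $u^2r\leq 2u\phi(u)<1$. Together these contradict $2\leq r+u\sqrt{r}$. So $\Lambda$ strictly increases in $u$, and hence strictly decreases in $\beta$. As $u\rightarrow\infty$ we have $u^2I_1\rightarrow 1$ and $B/u\rightarrow 1$, so $\Lambda\rightarrow 2$. This proves (\ref{eq:ratio}).

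\subsubsection{Two supporting inequalities}

For every $\beta_0\in(0,1)$ there are $a\in(0,2)$ and real $b,a',b',c'$ such that, on $[0,1]$,
\begin{align}
\alpha_w(\beta)&\geq aH(\beta)+b\beta, &&\mbox{with equality exactly at }\beta\in\{0,\beta_0\}, \label{eq:lower}\\
\alpha_w(\beta)&\leq a'H(\beta)+b'\beta+c', &&\mbox{with equality exactly at }\beta\in\{\beta_0,1\}. \label{eq:upper}
\end{align}
For (\ref{eq:lower}), choose $a,b$ so that $F=\alpha_w-aH-b\beta$ has $F(\beta_0)=F'(\beta_0)=0$. This is possible because $H$ is strictly concave and $H(0)=0$. As $F(0)=0$, two applications of Rolle's theorem give $\zeta\in(0,\beta_0)$ with $F''(\zeta)=0$. Thus $a=\Lambda(\zeta)\in(0,2)$. Since $F''=H''\cdot(\Lambda-a)$, (\ref{eq:ratio}) shows that $F$ is strictly concave on $[0,\zeta]$ and strictly convex on $[\zeta,1]$. Convexity gives $F>0$ on $[\zeta,1]\setminus\{\beta_0\}$, and concavity then gives $F>0$ on $(0,\zeta]$.

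For (\ref{eq:upper}), choose $a',b',c'$ so that $F=\alpha_w-a'H-b'\beta-c'$ has $F(\beta_0)=F'(\beta_0)=F(1)=0$. Now the zero $\zeta$ of $F''$ lies in $(\beta_0,1)$. Concavity gives $F<0$ on $[0,\zeta]\setminus\{\beta_0\}$, and convexity then gives $F<0$ on $[\zeta,1)$.

We draw three consequences from (\ref{eq:lower}). First, let $h>0$ and take $\beta_0=k/N$ with $N$ from (\ref{eq:Psi}). Evaluating (\ref{eq:lower}) at $k/N'$ and multiplying by $N'$ gives
\begin{equation}
\Psi_k(h)=ah+bk,\qquad \Psi_k(h')\geq ah'+bk\quad\mbox{for all }h'\geq 0. \label{eq:tangent}
\end{equation}
So $\Psi_k$ is increasing and $2$-Lipschitz, with $\Psi_k(0)=k$. Second, (\ref{eq:lower}) with $\beta_0=1/2$ and the bound $\beta\leq\alpha_w(\beta)$ give $H\leq C_0\alpha_w$ for an absolute $C_0$. Hence
\begin{equation}
h\leq C_0\Psi_k(h). \label{eq:hPsi}
\end{equation}
Third, fix $u\in[0,\infty)$ and let $\beta=1-e^{-\psi(u)/a}$. Then $aH(\beta)=-a\beta\log\beta+(1-\beta)\psi(u)$, so (\ref{eq:alphaw}) and (\ref{eq:lower}) yield $1+u^2\geq b-a\log\beta$. Equivalently,
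\begin{equation}
\sum_{z=0}^\infty\exp\left(-\frac{1+u^2+z\psi(u)}{a}\right)\leq e^{-b/a}. \label{eq:kraft}
\end{equation}

\subsection{Descent cones}
\label{sec:cones}

Let $\calE=\{\pm\be_1,\dots,\pm\be_n\}$ be the signed coordinate vectors, and let $\mR^S$ denote the vectors supported in $S\subset[n]$. A \emph{leaf} is a sequence $\omega=(\bd_1,\dots,\bd_k)$ of elements of $\calE$ that lie on $k$ different axes. These axes form its \emph{support} $S$. A \emph{signed tree} assigns to every initial segment $(\bd_1,\dots,\bd_{t-1})$ of a leaf, $1\leq t\leq k$, a total order $\preceq_t$ on $\calE\setminus\{\pm\bd_1,\dots,\pm\bd_{t-1}\}$. The orders at different segments need not be related. Whenever we write $\bd\preceq_t\bd_t$, it is understood that $\bd$ belongs to the set on which $\preceq_t$ is defined.

Given a signed tree, a leaf $\omega$, and a unit vector $\bc\in\mR^S$, define the finitely generated cone
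\begin{equation}
K(\omega,\bc)\triangleq\{\w\in\mR^S:\langle\bc,\w\rangle\leq 0\}+\cone\{\bd-\bd_t:\ 1\leq t\leq k,\ \bd\preceq_t\bd_t\}. \label{eq:K}
\end{equation}

\subsubsection{From convex functions to trees}
\label{sec:trees}

Let $\calF$ be a family of $k$-element subsets of $[n]$, and assume that a scheme $f_1,\dots,f_L$ satisfies
\begin{equation}
\max_{l\leq L}p_{cor}(f_l,\x,m)>4e^{-\xi^2/16}\qquad\mbox{whenever }\supp(\x)\in\calF. \label{eq:assume}
\end{equation}
We construct $L$ signed trees with the following property. For every leaf $\omega$ with support in $\calF$, there are one of these trees and a unit vector $\bc\in\mR^S$ for which
\begin{equation}
\sqrt{\delta(K(\omega,\bc))}\leq\sqrt{m}+\xi. \label{eq:treecone}
\end{equation}

Let $f$ be convex. For almost every $\x\in\mR^S$ with $f(\x)<\infty$, the closure of $D(f,\x)$ contains a half-space $\{\w\in\mR^S:\langle\bc,\w\rangle\leq 0\}$. To see this, restrict $f$ to $\mR^S$. Boundaries of convex sets have measure zero. So almost every such $\x$ is interior to the domain, is a point of differentiability, and is not on the boundary of the set of minimizers. If the gradient at $\x$ is nonzero, let $\bc$ be its direction. Otherwise $\x$ is interior to the set of minimizers, and $D(f,\x)\supset\mR^S$.

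Fix $\epsilon\in(0,1/2)$. For each leaf $\omega$, whether or not its support $S$ is in $\calF$, choose $\x^\omega\in\mR^S$ outside the exceptional null sets of $f_1,\dots,f_L$, with
\[
\Big\|\x^\omega-\sum_{t=1}^k\epsilon^t\bd_t\Big\|_2\leq\epsilon^{k+1}.
\]
Then $\supp(\x^\omega)=S$. These test vectors are common to all $L$ functions, which is what lets the hint depend on signs and magnitudes.

Define the $l$-th tree as follows. At the segment $(\bd_1,\dots,\bd_{t-1})$, order the available vectors $\bd$ increasingly by
\[
\min\{f_l(\x^{\omega'}):\ \omega'\mbox{ is a leaf beginning with }(\bd_1,\dots,\bd_{t-1},\bd)\},
\]
breaking ties arbitrarily. Suppose that $f_l(\x^\omega)<\infty$ and $\bd\preceq_t\bd_t$. Then some leaf $\omega'$ beginning with $(\bd_1,\dots,\bd_{t-1},\bd)$ has $f_l(\x^{\omega'})\leq f_l(\x^\omega)$. Hence $D(f_l,\x^\omega)$ contains
\begin{equation}
\epsilon^{-t}(\x^{\omega'}-\x^\omega)=\bd-\bd_t+O(\epsilon). \label{eq:direction}
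\end{equation}

For each leaf with support in $\calF$, let $l(\omega)$ attain the maximum in (\ref{eq:assume}) at $\x^\omega$. Let $\bc(\omega)$ be the unit normal of a half-space of $\mR^S$ in the closure of $D(f_{l(\omega)},\x^\omega)$. There are finitely many leaves and finitely many signed trees. We may therefore let $\epsilon\rightarrow 0$ along a sequence on which the $L$ trees and all $l(\omega)$ are constant and each $\bc(\omega)$ converges.

Fix such a leaf, call the limit $\bc$, and form $K(\omega,\bc)$ in the tree $l(\omega)$. Choose finitely many generators of this cone. By the half-space property and (\ref{eq:direction}), each is a limit of vectors from the cones $D(f_{l(\omega)},\x^\omega)$. The cones generated by the approximating vectors satisfy the bound in (\ref{eq:small}). For every $\g$, the supremum in (\ref{eq:sdim}) over $K(\omega,\bc)$ is at most the limit inferior of the suprema over these cones. Fatou's lemma now gives (\ref{eq:treecone}).

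\subsubsection{From cones to weights}

Call a leaf of a signed tree \emph{$M$-light} if there is $U:\calE\rightarrow[0,\infty]$ such that
\begin{equation}
U(\bd)\leq U(\bd_t)\ \mbox{ whenever }\bd\preceq_t\bd_t,\qquad
\sum_{t=1}^k(1+U(\bd_t)^2)+\sum_{j\notin S}\frac{\psi(U(\be_j))+\psi(U(-\be_j))}{2}\leq M. \label{eq:light}
\end{equation}
We show that, for every unit $\bc\in\mR^S$,
\begin{equation}
\omega\ \mbox{ is }\ \left(\sqrt{\delta(K(\omega,\bc))}+9\right)^2\mbox{-light}. \label{eq:conelight}
\end{equation}
This step is an adaptation of Foygel and Mackey's comparison between a cone and one of its slices \cite[Proposition 1]{FM}.

Write $K=K(\omega,\bc)$. Its polar consists of the $\bv$ for which $\bv_S$ is a nonnegative multiple of $\bc$ and $\langle\bv,\bd\rangle\leq\langle\bv,\bd_t\rangle$ whenever $\bd\preceq_t\bd_t$. If $\bv_S=0$ throughout $K^\circ$, replace $\bc$ by $0$, leaving $K$ unchanged. In either case, every $\bv\in K^\circ$ has $\bv_S=\tau\bc$ with $\tau=\langle\bv,\bc\rangle\geq 0$, and some $\bv\in K^\circ$ has $\bv_S=\bc$. Define
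\[
V(\bd)=\langle\bc,\bd\rangle_+\ \mbox{ for }\bd\in\calE\cap\mR^S,\qquad
V(\bd)=\min\{V(\bd_t):\bd\preceq_t\bd_t\}\ \mbox{ for }\bd\in\calE\setminus\mR^S,
\]
where $\min\emptyset=\infty$. Then $V$ meets the first condition in (\ref{eq:light}). For $\bd\notin\mR^S$ this holds by definition, and for $\bd\in\mR^S$ it holds because $\bc=\bv_S$ for some $\bv\in K^\circ$. For $\tau\geq 0$ consider the box
\[
\calR_\tau=\{\bv:\ \bv_S=\tau\bc,\ \ -\tau V(-\be_j)\leq\bv_j\leq\tau V(\be_j)\ \mbox{ for }j\notin S\},
\]
with the convention $0\cdot\infty=\infty$. Each $\bv\in K^\circ$ lies in $\calR_{\langle\bv,\bc\rangle}$. Also $\calR_\tau+(\tau'-\tau)\bc\subset\calR_{\tau'}$ when $\tau\leq\tau'$. Put
\[
\tau(\g)=\langle\proj_{K^\circ}\g,\bc\rangle,\qquad \tau^*=\mE\tau(\g)+2,\qquad X(\g)=\dist(\g,K^\circ),\qquad Y(\g)=\dist(\g,\calR_{\tau^*}).
\]
The functions $\tau$, $X$, $Y$ are $1$-Lipschitz. By Chebyshev's inequality each is within $2$ of its mean with probability at least $3/4$, so there is a point at which all three are. At that point $0\leq\tau^*-\tau\leq 4$, and so $Y\leq X+4$. It follows that $\mE Y\leq\mE X+8\leq\sqrt{\delta(K)}+8$, and $\mE Y^2\leq(\mE Y)^2+1\leq(\sqrt{\delta(K)}+9)^2$. On the other hand, computing coordinate by coordinate,
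\[
\mE Y^2=k+\|\tau^*\bc\|_2^2+\sum_{j\notin S}\frac{\psi(\tau^*V(\be_j))+\psi(\tau^*V(-\be_j))}{2}.
\]
Since $\sum_tV(\bd_t)^2\leq\|\bc\|_2^2$, the choice $U=\tau^*V$ proves (\ref{eq:conelight}).

\subsection{Counting light leaves}
\label{sec:count}

For $S\subset[n]$ and $\bu\in[0,\infty]^n$ let
\[
J(S,\bu)\triangleq\sum_{j\in S}(1+\bu_j^2)+\sum_{j\notin S}\psi(\bu_j).
\]
Let $Q(M)$ be the number of $k$-element sets $S\subset[n]$ such that $J(S,\bu)\leq M$ for some \emph{nondecreasing} $\bu$, which may depend on $S$. Note that $Q(M)=0$ for $M<k$. We bound the number of light leaves in terms of $Q$, and then bound $Q$.

\subsubsection{Trees without signs}

An \emph{unsigned tree} is defined like a signed one, with $[n]$ in place of $\calE$. Its leaves are the sequences $(i_1,\dots,i_k)$ of distinct indices, and $\preceq_t$ orders $[n]\setminus\{i_1,\dots,i_{t-1}\}$. Such a leaf, with $S=\{i_1,\dots,i_k\}$, is $M$-light if some $\bu$ satisfies $J(S,\bu)\leq M$ and $\bu_j\leq\bu_{i_t}$ whenever $j\preceq_t i_t$. We claim that
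\begin{equation}
\mbox{an unsigned tree has at most $k!\,Q(M)$ leaves that are $M$-light.} \label{eq:unsigned}
\end{equation}

We encode a leaf by its ranks, as in the Lehmer code of a permutation. Let $\rho_t=|\{j:j\preceq_t i_t\}|$, and let $p_t$ be the $\rho_t$-th smallest element of $[n]\setminus\{p_1,\dots,p_{t-1}\}$. The map $(i_t)\mapsto(p_t)$ is injective. Let $\hat S=\{p_1,\dots,p_k\}$ and let $\hat{\bu}$ be the nondecreasing rearrangement of $\bu$. It suffices to prove $J(\hat S,\hat{\bu})\leq J(S,\bu)$.

Fix a level $\gamma\in[0,\infty)$ and put
\[
\mu_t=|\{j\notin\{i_1,\dots,i_t\}:\bu_j\leq\gamma\}|,\qquad \hat\mu_t=|\{j\notin\{p_1,\dots,p_t\}:\hat{\bu}_j\leq\gamma\}|.
\]
Then $\mu_0=\hat\mu_0$. Because $\hat{\bu}$ is nondecreasing, $\hat\mu_t=\hat\mu_{t-1}-{\bf 1}\{\rho_t\leq\hat\mu_{t-1}\}$. If $\bu_{i_t}\leq\gamma$, then all $\rho_t$ indices $j\preceq_t i_t$ have $\bu_j\leq\gamma$, so $\rho_t\leq\mu_{t-1}$. Hence $\mu_t\geq\mu_{t-1}-{\bf 1}\{\rho_t\leq\mu_{t-1}\}$. The map $\mu\mapsto\mu-{\bf 1}\{\rho_t\leq\mu\}$ is nondecreasing on the integers, so induction gives $\mu_k\geq\hat\mu_k$.

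Thus, for every $\gamma$, at least as many entries of $\hat{\bu}_{\hat S}$ as of $\bu_S$ are at most $\gamma$. So the sorted entries of $\hat{\bu}_{\hat S}$ are termwise no larger than those of $\bu_S$. Finally,
\[
J(S,\bu)=\sum_{j=1}^n\psi(\bu_j)+\sum_{j\in S}(1+\bu_j^2-\psi(\bu_j)).
\]
The first sum is unchanged by rearrangement, and $1+u^2-\psi(u)$ is increasing. This proves (\ref{eq:unsigned}).

\subsubsection{Trees with signs}

Let $M\geq 1$. Given a signed tree, draw independent uniform signs $\sigma_1,\dots,\sigma_n$ and keep only the vectors $\sigma_j\be_j$. Restricting the orders to them gives an unsigned tree. An $(M-1)$-light leaf of the signed tree survives with probability $2^{-k}$. Given that it survives, $\bu_j=U(\sigma_j\be_j)$ satisfies the order condition in the unsigned tree, and the conditional mean of $J(S,\bu)$ is exactly the sum in (\ref{eq:light}). By Markov's inequality, $J(S,\bu)\leq M$ with conditional probability at least $1/M$. Taking expectations in (\ref{eq:unsigned}), we find that
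\begin{equation}
\mbox{a signed tree has at most $M2^kk!\,Q(M)$ leaves that are $(M-1)$-light.} \label{eq:signed}
\end{equation}

\subsubsection{Bounding $Q(M)$}

Let $h>0$, $M\geq 1$, and $M'\triangleq M+16\sqrt{M}\leq\Psi_k(h)$. We show that
\begin{equation}
Q(M)\leq\exp\left(h-\frac{\Psi_k(h)-M}{2}+46\sqrt{M}\right). \label{eq:Q}
\end{equation}
The right side does not involve $n$. For one fixed sequence of weights the count will follow from (\ref{eq:kraft}). The task is to show that $e^{O(\sqrt{M})}$ sequences suffice.

\emph{A change of variable.} For $u\in[0,\infty)$ put $s=-\log\psi(u)\in[0,\infty)$ and $W(s)=1+u^2$. By (\ref{eq:ident}) and the monotonicity of $I_{j+1}/I_j$,
\[
\frac{ds}{du}=\frac{2I_1}{I_2}=u+\frac{I_3}{I_2}\leq u+\frac{I_3(0)}{I_2(0)}\leq u+2,\qquad
W'=\frac{uI_2}{I_1},\qquad W''\leq\frac{I_2^2}{2I_1^2}\leq\frac{I_3}{2I_1}.
\]
The first of these gives $s\leq u^2/2+2u\leq 1+3u^2/2$. With $I_3+uI_2=2I_1$ we obtain
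\begin{equation}
1+s\leq 2W(s),\qquad W'(s)\leq 2,\qquad W''(s)\leq 1. \label{eq:W}
\end{equation}

Let $S=\{j_1<\dots<j_k\}$ be counted by $Q(M)$, with weights $\bu$. The set is determined by its gaps $z_i=j_i-j_{i-1}-1$, where $j_0=0$. Each index $j$ in the $i$-th gap has $\psi(\bu_j)\geq\psi(\bu_{j_i})$. So the minimum of
\[
G(\bz,\bs)\triangleq\sum_{i=1}^k\left(W(s_i)+z_ie^{-s_i}\right)\qquad\mbox{over}\quad 0\leq s_1\leq\dots\leq s_k
\]
is at most $M$. By (\ref{eq:W}) it is attained, say at $\bs$. Let $\calB$ be a maximal block of indices on which $s_i$ has a common value $s$. This value can be raised slightly without violating the constraints, so minimality gives
\begin{equation}
\sum_{i\in\calB}z_ie^{-s}\leq|\calB|W'(s)\leq 2|\calB|. \label{eq:stationary}
\end{equation}

\emph{Rounding.} Let $\Gamma=\{j:j=0,1,\dots\}\cup\{j^2/\sqrt{M}:j=0,1,\dots\}$. For $s\geq 0$ let $s_-\leq s<s_+$ be consecutive points of $\Gamma$, and let $\Delta=s_+-s_-$. Then $\Delta\leq 1$. Also $\Delta\leq(2j+1)/\sqrt{M}$ for an integer $j$ with $j^2\leq s\sqrt{M}$, so
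\[
\Delta^2\leq\frac{8j^2+2}{M}\leq\frac{8(1+s)}{\sqrt{M}}\leq\frac{16W(s)}{\sqrt{M}}.
\]
Draw a single $\vartheta$ uniformly from $[0,1]$. Round each $s_i$ up if $s_i>s_-+\vartheta\Delta$, where $s_-$ and $\Delta$ refer to $s_i$, and round it down otherwise. This keeps the sequence nondecreasing. Each rounded value has mean $s_i$ and variance at most $\Delta^2/4$.

Regard the contribution of a block $\calB$ to $G$ as a function of its common value. By (\ref{eq:W}), (\ref{eq:stationary}), and $\Delta\leq 1$, its second derivative on $[s_-,s_+]$ is at most $(1+2e)|\calB|\leq 8|\calB|$. By Taylor's formula, rounding raises its mean by at most $|\calB|\Delta^2$. The total increase is at most $16\sum_iW(s_i)/\sqrt{M}\leq 16\sqrt{M}$. Hence some nondecreasing $\tilde{\bs}\in\Gamma^k$ satisfies
\begin{equation}
G(\bz,\tilde{\bs})\leq M',\qquad \sum_{i=1}^k\tilde s_i\leq 2M'\leq 34M. \label{eq:rounded}
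\end{equation}

\emph{Counting.} A nondecreasing $\tilde{\bs}\in\Gamma^k$ is determined by the multiplicities of the nonzero grid points. Put $\chi(t)=-\log(1-e^{-t})$, a decreasing function. The number of $\tilde{\bs}$ with sum at most $34M$ is at most
\[
e^{34\sqrt{M}}\prod_{\gamma\in\Gamma\setminus\{0\}}\frac{1}{1-e^{-\gamma/\sqrt{M}}}
\leq\exp\left(\sqrt{M}\Big(34+\int_0^\infty\chi(t)dt+\int_0^\infty\chi(t^2)dt\Big)\right)\leq e^{38\sqrt{M}}.
\]
Here the two integrals equal $\pi^2/6<1.65$ and $\frac{\sqrt{\pi}}{2}\sum_{j\geq 1}j^{-3/2}<2.32$. Now fix $\tilde{\bs}$ and take $a,b$ as in (\ref{eq:tangent}). By (\ref{eq:kraft}), the number of nonnegative integer vectors $\bz$ satisfying (\ref{eq:rounded}) is at most
\[
\sum_{\bz}e^{(M'-G(\bz,\tilde{\bs}))/a}\leq e^{(M'-bk)/a}=e^{h-(\Psi_k(h)-M')/a}\leq e^{h-(\Psi_k(h)-M')/2}.
\]
Multiplying the last two bounds gives (\ref{eq:Q}).

We can now state the lower bound. It holds for an arbitrary family of supports.

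\begin{theorem}[Lower bound for all hints and all convex programs -- finite dimensions]
\label{thm:lower}
Let $\calF$ be a nonempty family of $k$-element subsets of $[n]$, let $f_1,\dots,f_L:\mR^n\rightarrow\mR\cup\{+\infty\}$ be convex, and let $h=(\log(|\calF|/L))_+$. If $\xi\geq 0$ and
\[
\sqrt{m}\leq\sqrt{\Psi_k(h)}-60-\xi,
\]
then there is a vector $\tilde{\x}$ with $\supp(\tilde{\x})\in\calF$ such that $p_{cor}(f_l,\tilde{\x},m)\leq 4e^{-\xi^2/16}$ for every $l$.
\end{theorem}
\begin{proof}
Otherwise (\ref{eq:assume}) holds. Put $M=(\sqrt{m}+\xi+10)^2$. By (\ref{eq:treecone}) and (\ref{eq:conelight}), each of the $2^kk!|\calF|$ leaves with support in $\calF$ is $(M-1)$-light in one of $L$ signed trees. By (\ref{eq:signed}),
\[
|\calF|\leq LM\,Q(M).
\]
In particular $Q(M)>0$, so $M\geq k$. The hypothesis gives $\Psi_k(h)\geq(\sqrt{M}+50)^2\geq M+100\sqrt{M}$. Since $\Psi_k(0)=k$, it follows that $h>0$ and $|\calF|=Le^h$. Now (\ref{eq:Q}) gives $1\leq Me^{-4\sqrt{M}}$, which is false.
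\end{proof}

\subsection{Superset $\ell_1$}
\label{sec:superset}

For the matching scheme we need a short list of sets $T$ such that every support lies in one of them. (Coverings are used in a similar spirit to design lists of erasure patterns for Reed--Solomon decoding in \cite{NPN}.) Erd\H{o}s and Spencer \cite{ES} proved that, for integers $k\leq N\leq n$, the $k$-element subsets of $[n]$ can be covered by at most
\begin{equation}
\frac{\binom{n}{k}}{\binom{N}{k}}\left(1+\log\binom{N}{k}\right) \label{eq:cover}
\end{equation}
sets of size $N$. Take $h$ as in (\ref{eq:main}). Let $N_0\geq k$ be the least integer with $\binom{N_0}{k}\geq e^h(1+\log\binom{N_0}{k})$, and let $N=\min(N_0,n)$. Then $L$ sets of size $N$ suffice. This follows from (\ref{eq:cover}) if $N=N_0$, and is trivial if $N=n$.

Suppose that $N_0>k$, and put $Z=\binom{N_0-1}{k}$. Then $Z<e^h(1+\log Z)\leq 2e^h\sqrt{Z}$. This gives first $\log Z\leq 2h+2$, and then $\log Z\leq h+\log(2h+3)$. We also have $\binom{N_0}{k}\leq(k+1)Z$ and the standard estimate $\binom{N_0}{k}\geq e^{N_0H(k/N_0)}/\sqrt{8k}$. Since $NH(k/N)$ increases with $N$,
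\[
NH(k/N)\leq h+\log\left((2h+3)(k+1)\sqrt{8k}\right).
\]
This is also true when $N_0=k$. Recall that $\Psi_k$ is increasing and $2$-Lipschitz, that $k\leq\Psi_k(h)$, and that (\ref{eq:hPsi}) holds. Therefore, for an absolute constant $C$,
\begin{equation}
N\alpha_w(k/N)=\Psi_k(NH(k/N))\leq\Psi_k(h)+O(\log(1+\Psi_k(h)))\leq\left(\sqrt{\Psi_k(h)}+C\right)^2. \label{eq:achieve}
\end{equation}

With $|T|=N$, (\ref{eq:superset}) is the standard $\ell_1$ in $\mR^T$. Its descent cone at a $k$-sparse $\tilde{\x}$ is polyhedral, and the polar of this cone contains $u\,\partial\|\tilde{\x}\|_1$ for every $u\geq 0$. As in \cite{Sto09,ALMT}, (\ref{eq:sdim}) then bounds its statistical dimension by $\inf_u(k(1+u^2)+(N-k)\psi(u))=N\alpha_w(k/N)$. We have arrived at the main result.

\begin{theorem}[The optimal trade-off between hints and equations -- finite dimensions]
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $1\leq k\leq n$, $L\geq 1$, and $\xi\geq 0$, and put $\Psi=\Psi_k\big((\log\binom{n}{k}-\log L)_+\big)$.
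\begin{enumerate}
\item If $\sqrt{m}\leq\sqrt{\Psi}-C-\xi$, then for every scheme with $L$ hints there is a $k$-sparse vector that is recovered with probability at most $4e^{-\xi^2/16}$, whichever hint is given.
\item If $\sqrt{m}\geq\sqrt{\Psi}+C+\xi$, then the superset $\ell_1$, with a suitable list of at most $L$ sets, recovers each $k$-sparse vector with probability at least $1-4e^{-\xi^2/16}$.
\end{enumerate}
In particular, $m^*(k,n,L)=\Psi+O(\sqrt{\Psi})$ uniformly in $k$, $n$, and $L$.
\end{theorem}
\begin{proof}
Part 1 is Theorem \ref{thm:lower} with $\calF$ the family of all $k$-element sets. Part 2 follows from (\ref{eq:achieve}), Theorem \ref{thm:almt}, and (\ref{eq:tail}). For the last assertion take $\xi=6$, so that $4e^{-\xi^2/16}<1/2$, and note that $\Psi\geq 1$.
\end{proof}

Because $\Psi_k$ is $2$-Lipschitz, Theorem \ref{thm:main} gives a universal exchange rate:
\[
m^*(k,n,L)\geq m^*(k,n,1)-2\log L-O\left(\sqrt{m^*(k,n,1)}\right).
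\]
Apart from the last term, each bit saves at most $2\log 2\approx 1.39$ equations. Once $L\geq\binom{n}{k}$, all further bits together save only $O(\sqrt{k})$.

\subsection{Asymptotics}

Let $n\rightarrow\infty$ with $k/n\rightarrow\beta\in(0,1)$ and $(\log L)/n\rightarrow R\in[0,H(\beta)]$. We call $R$ the \emph{rate} of the hint. Since $\Psi_k(h)=k\Psi_1(h/k)$ and $\Psi_1$ is continuous, Theorem \ref{thm:main} gives a sharp phase transition at
\begin{equation}
\alpha^*(\beta,R)\triangleq\lim_{n\rightarrow\infty}\frac{m^*(k,n,L)}{n}=\frac{\beta}{\beta_1}\alpha_w(\beta_1),
\qquad\mbox{where $\beta_1\in[\beta,1]$ solves}\quad\frac{\beta}{\beta_1}H(\beta_1)=H(\beta)-R. \label{eq:alphastar}
\end{equation}
The supersets that attain it contain a fraction $\beta/\beta_1$ of the coordinates.

\section{Partial and hidden partial $\ell_1$ -- comparison with the optimum}
\label{sec:compare}

We remain in the linear regime. The hints behind (\ref{eq:partial}) and (\ref{eq:superset}) are instances of a \emph{class hint}. Such a hint partitions $[n]$ into a fixed number of classes. Class $j$ holds a fraction $\nu_j>0$ of the coordinates, and a fraction $\pi_j$ of its coordinates are nonzero. Thus $\sum_j\nu_j=1$ and $\sum_j\nu_j\pi_j=\beta$.

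One partition is valid for $\prod_j\binom{\nu_jn}{\pi_j\nu_jn}$ supports. So at least $\binom{n}{k}/\prod_j\binom{\nu_jn}{\pi_j\nu_jn}$ partitions are needed to serve all supports. By the union bound, $n$ times as many random partitions suffice with positive probability. The rate of a class hint, in its most economical encoding, is therefore
\begin{equation}
R=H(\beta)-\sum_j\nu_jH(\pi_j). \label{eq:rate}
\end{equation}
With one optimally chosen weight per class, the weighted $\ell_1$ has its phase transition at $m/n=\sum_j\nu_j\alpha_w(\pi_j)$ \cite{OKH,Flinth}.

Let $k_\eta=\eta k$. Projecting out the columns indexed by $\kappa$ turns (\ref{eq:partial}) into the standard $\ell_1$ with $m-|\kappa|$ equations, $n-|\kappa|$ unknowns, and $k-k_\eta$ nonzeros. This gives the thresholds of \cite{Sto13,StoLDP} in the form
\begin{equation}
\alpha^{(p)}=\eta\beta+(1-\eta\beta)\,\alpha_w\!\left(\frac{(1-\eta)\beta}{1-\eta\beta}\right),\qquad
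\alpha^{(hp)}=\beta+(1-\beta)\,\alpha_w\!\left(\frac{(1-\eta)\beta}{1-\beta}\right). \label{eq:php}
\end{equation}
The partial $\ell_1$ uses a class hint with densities $1$ and $\beta_2=(1-\eta)\beta/(1-\eta\beta)$. In terms of its rate, its threshold is
\begin{equation}
\alpha^{(p)}(\beta,R)=\frac{\beta-\beta_2}{1-\beta_2}+\frac{1-\beta}{1-\beta_2}\alpha_w(\beta_2),
\qquad\mbox{where $\beta_2\in[0,\beta]$ solves}\quad\frac{1-\beta}{1-\beta_2}H(\beta_2)=H(\beta)-R. \label{eq:alphap}
\end{equation}

Now let $0<R<H(\beta)$, so that $0<\beta_2<\beta<\beta_1<1$. All class hints of rate $R$ share the values of $\sum_j\nu_j$, $\sum_j\nu_j\pi_j$, and $\sum_j\nu_jH(\pi_j)$. Hence the $\nu$-average of the right side of (\ref{eq:lower}), or of (\ref{eq:upper}), is the same for all of them. This leads to the following result, which resembles the extremality of the erasure and symmetric channels in information combining \cite{SSZ}.

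\begin{theorem}[The best and the worst class hints]
\label{thm:extremes}
Let $0<\beta<1$ and $0<R<H(\beta)$. Every class hint of rate $R$ satisfies
\[
\alpha^*(\beta,R)\ \leq\ \sum_j\nu_j\alpha_w(\pi_j)\ \leq\ \alpha^{(p)}(\beta,R).
\]
Equality holds on the left exactly when all $\pi_j\in\{0,\beta_1\}$, that is, when the hint is a superset of the support. Equality holds on the right exactly when all $\pi_j\in\{\beta_2,1\}$, that is, when the hint is a subset of the support.
\end{theorem}
\begin{proof}
Average (\ref{eq:lower}) with $\beta_0=\beta_1$ over the classes. For the superset hint of rate $R$ this is an equality, so the common average of the right side is $\alpha^*(\beta,R)$. Likewise, (\ref{eq:upper}) with $\beta_0=\beta_2$ is an equality for the subset hint of rate $R$, so the common average of its right side is $\alpha^{(p)}(\beta,R)$. The equality cases are those of (\ref{eq:lower}) and (\ref{eq:upper}).
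\end{proof}

The hidden partial $\ell_1$ uses a class hint with densities $\eta$ and $(1-\eta)\beta/(1-\beta)$. Since $\alpha_w(\eta)\leq 1$, we have $\alpha^{(hp)}\geq\sum_j\nu_j\alpha_w(\pi_j)$. For $0<\eta<1$ neither density vanishes. So for $0<\eta<1$ and positive rate, both the partial and the hidden partial $\ell_1$ need a number of equations that exceeds the optimum for their rate by a positive fraction of $n$.

\subsection{Theoretical values}

Table \ref{tab:values} evaluates (\ref{eq:alphastar}), (\ref{eq:rate}), and (\ref{eq:php}) at $\beta=0.15$ and $\eta=1/2$. These are the proportions of the example $k=6$, $n=40$, $k_\eta=3$ in \cite{StoFin}. The entries are rounded limits; no simulation is involved.

\begin{table}[h]
\caption{Thresholds $m/n$ for $\beta=0.15$, $\eta=1/2$}\vspace{.1in}
\centering
\begin{tabular}{||l||c|c|c||}\hline\hline
 & rate $R$ & threshold & optimum $\alpha^*(\beta,R)$ \\ \hline\hline
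standard $\ell_1$ & $0$ & $0.43$ & $0.43$ \\ \hline
hidden partial $\ell_1$ & $0.065$ & $0.41$ & $0.37$ \\ \hline
partial $\ell_1$ & $0.162$ & $0.34$ & $0.29$ \\ \hline\hline
\end{tabular}
\label{tab:values}
\end{table}

\section{Conclusion}

We determined how many Gaussian equations a hint of a given length can save when the receiver solves a convex program. The answer holds in all dimensions, with an error of the order of the square root of the answer. It is attained by revealing zeros and running the standard $\ell_1$. Revealing nonzeros, as the partial $\ell_1$ does, is the least efficient of the class hints. This is no argument against using a partial support that happens to be known. It matters when one can choose what to store or transmit.

The lower bound concerns guarantees that hold for all magnitudes of the nonzero entries, as those for (\ref{eq:l1}) and (\ref{eq:partial}) do. The test vectors of Section \ref{sec:trees} have rapidly decaying entries, and we make no claim for vectors whose magnitudes are restricted in advance. We also make no claim about nonconvex or multi-stage receivers. Finally, our hints are chosen without seeing $A$. The optimal trade-off when the index $l$ may depend on $A$ is left open.

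\begin{thebibliography}{99}

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. {\em Information and Inference}, 3(3):224--294, 2014.

\bibitem{Donoho} D.~L. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. {\em Discrete Comput. Geom.}, 35(4):617--652, 2006.

\bibitem{ES} P.~Erd\H{o}s and J.~Spencer. {\em Probabilistic Methods in Combinatorics}. Academic Press, 1974.

\bibitem{Flinth} A.~Flinth. Optimal choice of weights for sparse recovery with prior information. arXiv:1506.09054.

\bibitem{FM} R.~Foygel and L.~Mackey. Corrupted sensing: novel guarantees for separating structured signals. arXiv:1305.2524.

\bibitem{FMSY} M.~P. Friedlander, H.~Mansour, R.~Saab, and \"O.~Y{\i}lmaz. Recovering compressively sampled signals using partial support information. arXiv:1010.4612.

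\bibitem{KXAH} M.~A. Khajehnejad, W.~Xu, A.~S. Avestimehr, and B.~Hassibi. Analyzing weighted $\ell_1$ minimization for sparse recovery with nonuniform sparse models. arXiv:1009.3525.

\bibitem{Mota} J.~F.~C. Mota, N.~Deligiannis, and M.~R.~D. Rodrigues. Compressed sensing with prior information: optimal strategies, geometry, and bounds. arXiv:1408.5250.

\bibitem{NPN} P.~S. Nguyen, H.~D. Pfister, and K.~R. Narayanan. On multiple decoding attempts for Reed--Solomon codes: a rate-distortion approach. {\em IEEE Trans. Inform. Theory}, 57(2), 2011.

\bibitem{OKH} S.~Oymak, M.~A. Khajehnejad, and B.~Hassibi. Recovery threshold for optimal weight $\ell_1$ minimization. In {\em Proc. IEEE ISIT}, 2012.

\bibitem{Sto09} M.~Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666.

\bibitem{Sto13} M.~Stojnic. Towards a better compressed sensing. arXiv:1306.3801.

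\bibitem{StoLDP} M.~Stojnic. Partial $\ell_1$ optimization in random linear systems -- phase transitions and large deviations. arXiv:1612.07435.

\bibitem{StoFin} M.~Stojnic. Partial $\ell_1$ optimization in random linear systems -- finite dimensions. arXiv:1612.07436.

\bibitem{SSZ} I.~Sutskover, S.~Shamai, and J.~Ziv. Extremes of information combining. {\em IEEE Trans. Inform. Theory}, 51(4), 2005.

\bibitem{TGV} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

\bibitem{TV} Y.~Traonmilin and S.~Vaiter. Optimality of 1-norm regularization among weighted 1-norms for sparse recovery: a case study on how to find optimal regularizations. arXiv:1803.00773.

\bibitem{VasLu} N.~Vaswani and W.~Lu. Modified-CS: modifying compressive sensing for problems with partially known support. {\em IEEE Trans. Signal Process.}, 58(9), 2010.

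\end{thebibliography}

\end{document}
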